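# When does StQP remain StQP? Community size and the cost of approximate conic formulations in Robust Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Robust Standard Quadratic Optimization Problem maximizes the worst case of an uncertain quadratic form over the standard simplex. Bomze, Kahr and Leitner found uncertainty sets for which it is no harder than its nominal version. We characterize its difficulty for every family of normalized uncertainty sets that is closed under shrinking and under duplication of coordinates. Difficulty is measured by the size of semidefinite programs that approximate the robust value within an additive error $\varepsilon$ for all normalized nominal data, and whose constraints do not depend on these data.

Let $\kappa$ be the least number such that every instance has an $\varepsilon$-optimal solution with all but $\sqrt\varepsilon$ of its mass on $\kappa$ coordinates. Up to constant factors in $\varepsilon$, size $n^{\Omega(\kappa)}$ is necessary for small fixed $\varepsilon$, and size $n^{\kappa+O(1)}$ suffices if the uncertainty sets have semidefinite descriptions of polynomial size. No complexity hypothesis is used.

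For affine images of given convex perturbation sets, polynomial size is attainable at every accuracy exactly when these sets cannot be mapped, with bounded distortion, onto cubes of arbitrarily large dimension. The optimal exponent of $n$ has order $1/\varepsilon$ for any fixed number of uncertain parameters, $1/\varepsilon^2$ for general ellipsoids, and $\Gamma/\varepsilon$ for a budget of $\Gamma$ deviating blocks. It is infinite for zonotopes.

## 1 Introduction

A basic question in robust optimization is which uncertainty sets preserve the tractability of the nominal problem [4]. We study it for the *Standard Quadratic Optimization Problem (StQP)*, the maximization of a possibly indefinite form $x^\top Qx$ over
$$\Delta^n:=\{x\in\mathbb R^n_+ : e^\top x=1\}.$$
Here $e$ is the all-ones vector and $Q$ belongs to the space $\mathcal S^n$ of symmetric matrices of order $n$. In graph clustering, $Q$ holds similarities and the support of a solution is a community. We write $|M|$ for the largest absolute entry of a matrix $M$, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

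The StQP is NP-hard, but for $|Q|\le1$ it is approximated within $\varepsilon$ by a linear program of size $n^{O(1/\varepsilon)}$, as shown by Bomze and de Klerk [7]; see also [14]. Its robust version was introduced by Bomze, Kahr and Leitner [10].

**Definition 1. (Robust StQP (RStQP)).** For $Q\in\mathcal S^n$ and a nonempty compact set $\mathcal U\subset\mathcal S^n$, put
$$\psi_{\mathcal U}(x):=\min_{U\in\mathcal U}x^\top Ux,\qquad \varphi(x):=x^\top Qx+\psi_{\mathcal U}(x),\qquad v(Q,\mathcal U):=\max_{x\in\Delta^n}\varphi(x).$$
A point $x\in\Delta^n$ is *$\varepsilon$-optimal* if $\varphi(x)\ge v(Q,\mathcal U)-\varepsilon$.

It is proved in [10] that the RStQP collapses to a nominal StQP with data $Q+L$ in two main cases: order intervals of sub-cones of the copositive cone, and ellipsoids of the special form $\|C^\top UC\|_F\le\rho$. For polyhedra, that paper gives a semidefinite relaxation without an error bound, and it proposes budgeted uncertainty for future work. It also observes experimentally that uncertainty changes the size of the communities. Later work treats chance-constrained and distributionally robust variants [8, 9].

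For finitely many scenarios, sampling gives approximation schemes whose exponent is logarithmic in their number; see Deligkas et al. [15] and the related work [2, 3, 5]. These are all sufficient conditions. To obtain a necessary and sufficient one, we fix a notion of uncertainty model and a notion of formulation.

A *duplication matrix* is a $0/1$ matrix $P$ with exactly one $1$ in each column and at least one in each row. Passing from $U$ to $P^\top UP$ replaces every vertex by a group of vertices exposed to the same perturbation.

**Definition 2. (Uncertainty model).** A *model* $\mathfrak U$ is a nonempty family of nonempty compact sets $\mathcal U\subset\mathcal S^n$, of varying orders $n$, such that every $\mathcal U\in\mathfrak U$ satisfies:

- (i) $|U|\le1$ for all $U\in\mathcal U$;
- (ii) $\lambda P^\top\mathcal UP\in\mathfrak U$ for all $0<\lambda\le1$ and all duplication matrices $P$ with $n$ rows.

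An *instance* is a pair $(Q,\mathcal U)$ with $\mathcal U\in\mathfrak U$ and $|Q|\le1$.

**Remark 1.** Condition (i) fixes the scale on which errors are measured. Condition (ii) holds automatically in the usual setting of [4], where one prescribes perturbation sets and admits all their normalized affine images.

A set has a *description of size $r$* if it is an affine image of $\{\xi: A_0+\sum_j\xi_jA_j\succeq0\}$ with all $A_j\in\mathcal S^r$. The description is *linear* if these matrices are diagonal. Linear equations do not count towards the size.

**Definition 3. (Formulation; exponent).** An *$\varepsilon$-formulation* of $\mathcal U\subset\mathcal S^n$ is a description of a set $R\subset\mathcal S^n\times\mathbb R$ with
$$\Big|\sup_{(X,t)\in R}\big(\langle Q,X\rangle+t\big)-v(Q,\mathcal U)\Big|\le\varepsilon\qquad\text{whenever }|Q|\le1 .$$
The *exponent* $\alpha(\varepsilon)\in[1,\infty]$ of a model is the infimum of all $a\ge1$ such that its members of order $n$ have $\varepsilon$-formulations of size $O(n^a)$. The implied constant may depend on the model, on $\varepsilon$ and on $a$.

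This definition, in the spirit of [12, 23], covers every linear or semidefinite program whose objective is affine in $Q$ and whose constraints do not involve $Q$. The dependence on $\mathcal U$ is unrestricted. The relaxation (13) of [10] is of this kind.

For $x\in\Delta^n$, let $\tau_k(x)$ be the mass outside the $k$ largest coordinates of $x$.

**Definition 4. (Core size).** For $0<\varepsilon<1$, the *core size* $\kappa(\varepsilon)$ of a model is the least $k\ge1$ such that every instance has an $\varepsilon$-optimal point with $\tau_k(x)\le\sqrt\varepsilon$. It is infinite if there is no such $k$.

**Contribution and outline.** Our main result is that the size of the communities a model can force determines the size of its best formulations. There is an absolute constant $c>0$ such that
$$c\,\kappa(\varepsilon/c)\ \le\ \alpha(\varepsilon)\ \le\ \kappa(\varepsilon/9)+b\qquad(0<\varepsilon<c).\tag{1}$$
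The lower bound holds for every model. The upper bound holds if the convex hulls of its members have descriptions of size $O(n^b)$, where $b\ge1$.

Section 2 proves the upper bound, and Section 3 the lower bound. Section 4 characterizes the models that reduce, at every accuracy, to a nominal StQP of polynomial order with bounded data. Section 5 derives Table 1.

**Table 1.** Optimal exponents for $\varepsilon$ below an absolute constant. Implied constants depend only on the subscripts. The upper bounds are attained by linear formulations.

| Model | $\alpha(\varepsilon)$ |
|---|---|
| $\psi_{\mathcal U}$ is a quadratic form (the nominal case and [10, Section 3]) | $\Theta(1/\varepsilon)$ |
| sets of affine dimension at most $d$ | $\Theta_d(1/\varepsilon)$ |
| a budget of $\Gamma\ge1$ deviating blocks | $\Theta(\Gamma/\varepsilon)$ |
| all ellipsoids, possibly flat | $\Theta(\varepsilon^{-2})$ |
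| affine images of $\ell_q$-balls, $1<q<\infty$ | $\Theta_q(\varepsilon^{-\max\{2,q\}})$ |
| at most $s$ scenarios, where $s\ge\varepsilon^{-9}$ | $\Theta(\varepsilon^{-2}\log s)$ |
| affine images of $\ell_1$-balls, or of $\ell_\infty$-balls | $\infty$ |

The lower bound builds on the theorem of Lee, Raghavendra and Steurer [23] and on the sum-of-squares bounds of Grigoriev [18] and Schoenebeck [25]. Harrow, Natarajan and Wu [20] earlier applied these tools to a continuous problem, optimization over separable states. Our use of random bundles of constraints adapts birthday repetition [1] and its parameterized variants [13, 16]. The new step turns an arbitrary instance with a large core into a hard family within the same model, losing only constant factors in the accuracy and in the exponent.

### 1.1 Further notation and terminology; duality

We write $[1:n]=\{1,\dots,n\}$, and $\|\cdot\|_1$ for the sum of the absolute entries of a vector or matrix. The grid $\Delta^n_K:=\{x\in\Delta^n:Kx\in\mathbb Z^n\}$ has at most $n^K$ points. Every instance has $|Q+U|\le2$, so
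$$|\varphi(x)-\varphi(x')|\le4\|x-x'\|_1\qquad(x,x'\in\Delta^n).\tag{2}$$
Let $\hat x$ be the average of $k$ independent random vertices of $\Delta^n$, not necessarily identically distributed, and let $x=\mathbb E\hat x$. In the expansion of $\hat x^\top M\hat x$, only the $k$ terms that pair a vertex with itself are biased. Hence
$$|\mathbb E\,\hat x^\top M\hat x-x^\top Mx|\le2|M|/k.\tag{3}$$

The *psd rank* of a nonnegative matrix is the least $r$ such that its entries can be written as $\langle Y_a,Z_w\rangle$ with positive semidefinite $Y_a,Z_w\in\mathcal S^r$.

Suppose a nonempty set $K$ has a description $A(\xi)\succeq0$ of size $r$. After restricting $\xi$ to the affine hull of the feasible set and removing the common kernel of the matrices $A(\xi)$, Slater's condition holds. By conic duality, an affine function is then nonnegative on $K$ exactly when its pullback equals $\langle Z,A(\xi)\rangle+\mu$ for some $Z\succeq0$ and $\mu\ge0$. We use two standard consequences; cf. [4, 17].

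- **(D1)** If $K\subset\mathcal S^n$, the cone $\{(X,\theta):\theta\le\langle U,X\rangle\text{ for all }U\in K\}$ has a description of size $r+1$. It can be chosen linear if that of $K$ is.
- **(D2)** If $p_a\in K$ and the affine functions $L_w$ are nonnegative on $K$, the matrix $(L_w(p_a))$ has psd rank at most $r+1$.

## 2 Small cores give small formulations

### 2.1 Linearizing around the core

**Lemma 1.** *Suppose every instance of a model has an $\varepsilon$-optimal point with at most $k$ nonzero coordinates, and let $K=\lceil4k/\varepsilon\rceil$. Then every instance has a $2\varepsilon$-optimal point in $\Delta^n_K$, and the members of the model have linear $2\varepsilon$-formulations of size $O(n^k)$.*

*Proof.* Round the nonzero coordinates up or down to multiples of $1/K$, preserving their sum. By (2) the loss is at most $4k/K\le\varepsilon$. For $R$ take the convex hull of the points $(xx^\top,\psi_{\mathcal U}(x))$, where $x$ runs through the $O(n^k)$ points of $\Delta^n_K$ with at most $k$ nonzero coordinates. □

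**Theorem 2. (Small cores suffice).** *Let $k=\kappa(\varepsilon)<\infty$, and let $\mathcal U\in\mathfrak U$ have order $n$.*

*(a) $\mathcal U$ has a linear $18\sqrt\varepsilon$-formulation of size $O(n^k)$.*

*(b) If $\operatorname{conv}\mathcal U$ has a description of size $r$, then $\mathcal U$ has a $9\varepsilon$-formulation of size $O(n^k(n+r))$, which is linear if that description is.*

*The implied constants depend only on $k$ and $\varepsilon$.*

*Proof.* (a) Take an $\varepsilon$-optimal $x$ with $\tau_k(x)\le\sqrt\varepsilon$, and move the mass outside its $k$ largest coordinates to the largest one. By (2) the result is $(\varepsilon+8\sqrt\varepsilon)$-optimal, hence $9\sqrt\varepsilon$-optimal. Apply Lemma 1.

(b) Let $H$ be the set of vectors $h\ge0$ with $1-2\sqrt\varepsilon\le e^\top h\le1$ and with at most $k$ nonzero coordinates, all multiples of $\sqrt\varepsilon/k$. It has $O(n^k)$ elements. Maximize $\sum_{h\in H}(\langle Q,X_h\rangle+\theta_h)$ subject to $\sum_h\lambda_h=1$ and, for all $h\in H$,
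$$\lambda_h\ge0,\qquad t_h\in\mathbb R^n_+,\qquad e^\top t_h=\lambda_h(1-e^\top h),$$
$$X_h=\lambda_hhh^\top+ht_h^\top+t_hh^\top,\qquad \theta_h\le\langle U,X_h\rangle\quad\text{for all }U\in\mathcal U .$$
By (D1), each $h$ contributes $n+r+2$ to the size. By homogeneity, the optimal value is the maximum of
$$\min_{U\in\mathcal U}\big\langle Q+U,\ (h+t)(h+t)^\top-tt^\top\big\rangle$$
over $h\in H$ and $t\ge0$ with $h+t\in\Delta^n$. This expression differs from $\varphi(h+t)$ by at most $2(e^\top t)^2\le8\varepsilon$.

Every $x$ with $\tau_k(x)\le\sqrt\varepsilon$ has the form $h+t$, where $h$ arises by rounding down its $k$ largest coordinates. One such $x$ is $\varepsilon$-optimal, so the error is at most $9\varepsilon$. □

**Remark 2.** Support size cannot replace core size in (1). Fix $\varepsilon$ and $N$, and consider the model generated by
$$\mathcal U=\big\{\tfrac12(ue^\top+eu^\top):\ u=z-(\sqrt\varepsilon/N)(e^\top z)e,\ z\in[0,1]^N\big\}.$$
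Here $\psi_{\mathcal U}(x)=-\sum_i\max\{0,\sqrt\varepsilon/N-x_i\}$. For $Q=0$, every $\tfrac12\sqrt\varepsilon$-optimal point has at least $N/2$ nonzero coordinates.

Nevertheless $\kappa(\varepsilon)\le k:=\lceil2/\varepsilon\rceil$ for all $N$. Given an optimal $y$ for $(Q,\lambda P^\top\mathcal UP)$, retain a part $0\le t\le y$ with $(Pt)_i=\min\{(Py)_i,\sqrt\varepsilon/N\}$. Replace $y-t$ by an unbiased sample of $k$ atoms with the same total mass. The worst-case term does not decrease, and the nominal term loses at most $2/k$ in expectation, as in (3).

### 2.2 Arbitrary cores: quasi-polynomial size

The next bound needs no assumption on the core size. Its proof is the conditioning argument behind information-theoretic de Finetti theorems [11], used for Nash equilibria in [19].

**Theorem 3. (Quasi-polynomial size suffices).** *Let $\mathcal U\subset\mathcal S^n$ be nonempty and compact, with entries in $[-1,1]$, and let $\operatorname{conv}\mathcal U$ have a description of size $r$. For $k=\lfloor8\varepsilon^{-2}\ln n\rfloor$, there is an $\varepsilon$-formulation of size $n^k(n^2+r+1)$, which is linear if that description is.*

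*Proof.* The variable is the law of an exchangeable sequence $(I_1,\dots,I_{k+2})$ in $[1:n]$. For $0\le j\le k$ and $\omega\in[1:n]^j$, define
$$(X_\omega)_{ab}:=\Pr[(I_1,\dots,I_j)=\omega,\ I_{k+1}=a,\ I_{k+2}=b],\qquad F_j:=\sum_{\omega\in[1:n]^j}\min_{U\in\mathcal U}\langle Q+U,X_\omega\rangle .$$
We maximize $F_k$, and (D1) gives the stated size. Independent draws from an optimal $x$ achieve $F_k=v(Q,\mathcal U)$.

Conversely, $F_k\le F_j$ for all $j$, because a minimum of linear functions is superadditive. Let $h_j$ be the conditional entropy of $I_{j+1}$ given $I_1,\dots,I_j$. By exchangeability, the conditional mutual information of $I_{k+1}$ and $I_{k+2}$ given $I_1,\dots,I_j$ equals $h_j-h_{j+1}$. These $k+1$ differences sum to at most $\ln n$. Fix $j$ for which the difference is at most $\ln n/(k+1)$.

Let $p_\omega$ be the probability of $\omega\in[1:n]^j$, and let $x_\omega\in\Delta^n$ be the conditional law of $I_{k+1}$. The inequalities of Pinsker and Jensen give
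$$\sum_\omega\|X_\omega-p_\omega x_\omega x_\omega^\top\|_1\le\sqrt{2\ln n/(k+1)}\le\varepsilon/2 .$$
Therefore $F_j\le\sum_\omega p_\omega\varphi(x_\omega)+\varepsilon\le v(Q,\mathcal U)+\varepsilon$. □

## 3 Large cores force large formulations

### 3.1 Sums of squares and slack matrices

We use two published results. The degree of a function on $\{0,1\}^m$ is the degree of its multilinear expansion.

**Theorem A (Grigoriev [18], Schoenebeck [25]).** *There are absolute constants $\Lambda\in\mathbb N$ and $\delta>0$ with the following property. Draw $\Lambda m$ independent uniformly random equations modulo $2$, each in three of $m$ Boolean variables. With probability tending to one as $m\to\infty$:*

- *(i) every assignment violates at least a third of the equations;*
- *(ii) there is a linear functional $\widetilde{\mathbb E}$ on the functions of degree at most $2\delta m$ such that $\widetilde{\mathbb E}1=1$, $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\delta m$, and $\widetilde{\mathbb E}\chi_E=0$ for the indicator $\chi_E$ of violating any given equation $E$.*

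**Theorem B (Lee, Raghavendra and Steurer [23, Theorem 1.8]).** *Let $d\in\mathbb N$, and suppose that $f:\{0,1\}^m\to\mathbb R_+$ is not a sum of squares of functions of degree at most $d$. For $\ell\ge2m$, consider the matrix with entries $f(w\circ a)$, indexed by the strictly increasing maps $a:[1:m]\to[1:\ell]$ and the maps $w:[1:\ell]\to\{0,1\}$. Its psd rank is at least $C_f(\ell/\log\ell)^{d/2}$, where $C_f>0$ does not depend on $\ell$.*

Definition 3 prescribes only optimal values, so a formulation need not be a relaxation. The following lemma deals with this.

**Lemma 4.** *Let $\mathcal U\subset\mathcal S^n$ have an $\eta$-formulation of size $r$, where $\eta>0$. Consider finitely many points $y_a\in\Delta^n$ and matrices $Q_w$ with $|Q_w|\le1$ and $v(Q_w,\mathcal U)\le\bar v$. Then the matrix with entries*
$$\bar v+3\eta-y_a^\top Q_wy_a-\psi_{\mathcal U}(y_a)$$
*is nonnegative and has psd rank at most $r+2n^2+2$.*

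*Proof.* Let $R$ be the set described by the formulation. For $y\in\Delta^n$ and $|Q|\le1$,
$$\sup_{(X,t)\in R}\big(\langle Q,X-yy^\top\rangle+t\big)\ge\psi_{\mathcal U}(y)-\eta .$$
The matrices $Q$ form a compact convex set, and $R$ is convex. The minimax theorem therefore gives $\sup_R(t-\|X-yy^\top\|_1)\ge\psi_{\mathcal U}(y)-\eta$. Hence
$$R':=\{(X',t'):\ t'\le t+2\eta-\|X-X'\|_1\ \text{ for some }(X,t)\in R\}$$
contains every point $(yy^\top,\psi_{\mathcal U}(y))$. It has a description of size $r+2n^2+1$, and $\langle Q_w,X'\rangle+t'\le\bar v+3\eta$ holds on it. Apply (D2). □

### 3.2 A penalty for spreading mass

We construct a quadratic penalty that charges every point for its mass outside $k$ groups, although low-degree sums of squares cannot detect any charge. Fix the absolute constants
$$c_0:=10^{-5},\qquad K_0:=32(1+3\Lambda),\qquad k_0:=\max\{12288,\lceil10K_0/\delta\rceil\}.$$

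**Lemma 5. (Hidden penalty).** *Let $N>k\ge k_0$. For all sufficiently large $m$ there are nonempty sets $S_1,\dots,S_N\subset[1:m]$, each with at most $K_0m/k$ elements, and a symmetric $0/1$ matrix $C$ indexed by*
$$V:=\{(i,\sigma):i\in[1:N],\ \sigma\in\{0,1\}^{S_i}\}$$
*with the following properties.*

*(a) If $y$ is a probability vector on $V$ and $x_i=\sum_\sigma y_{(i,\sigma)}$, then $y^\top Cy\ge c_0\,\tau_k(x)^2$.*

*(b) For $z\in\{0,1\}^m$, let $g_{ij}(z)$ be the entry of $C$ at $((i,z|_{S_i}),(j,z|_{S_j}))$. There is a linear functional with $\widetilde{\mathbb E}1=1$, with $\widetilde{\mathbb E}g^2\ge0$ whenever $\deg g\le\delta m$, and with $\widetilde{\mathbb E}g_{ij}\le0$ for all $i,j$.*

*Proof.* **Construction.** Fix a system of equations with both properties in Theorem A. In a random system, the expected number of pairs of equations sharing a variable is $O(m)$. We may thus assume that ours has at most $m^{3/2}$ such pairs.

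Put $p=16/k$. For each $i\in[1:N]$, form a set $T_i$ of equations and a set $W_i$ of variables. Every equation and every variable is included with probability $p$, and all choices are independent. Let $S_i$ consist of $W_i$ and the variables occurring in $T_i$. We claim that the following hold simultaneously with probability tending to one.

1. Each $S_i$ is nonempty and has at most $2(1+3\Lambda)pm=K_0m/k$ elements.
2. Every set $I\subset[1:N]$ with at least $k/4$ elements *covers* at least $5/6$ of the equations. An equation is covered if it lies in $\bigcup_{i\in I}T_i$ and its three variables lie in $\bigcup_{i\in I}W_i$.
3. For all $i,j$, equal or not, at most a fraction $4p^2$ of the equations both lie in $T_j$ and have a variable in $W_i$.

Property 1 follows from the law of large numbers. In property 2, the expected uncovered fraction is at most $4(1-p)^{k/4}\le4\exp(-4)<1/6$. In property 3, the expected fraction is at most $3p^2$. Each of these fractions is an average of $\Lambda m$ indicators, two of which are independent unless their equations share a variable. The variances therefore tend to zero. Since the number of conditions does not depend on $m$, Chebyshev's inequality proves the claim.

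Fix sets with these three properties. Say that $(i,\sigma)$ and $(j,\sigma')$ *conflict* if $\sigma$ violates an equation of $T_i$, or $\sigma'$ violates an equation of $T_j$, or $\sigma$ and $\sigma'$ disagree on $S_i\cap S_j$. Let $C$ be the indicator matrix of this relation.

**Proof of (b).** The function $g_{ij}$ indicates that $z$ violates some equation of $T_i\cup T_j$. So $\sum_{E\in T_i\cup T_j}\chi_E-g_{ij}$ is nonnegative, and it depends on at most $2K_0m/k\le\delta m$ variables. Its square root therefore has degree at most $\delta m$. The functional of Theorem A gives $\widetilde{\mathbb E}g_{ij}\le0$.

**Proof of (a).** First consider elements $(i,\sigma_i)$, $i\in I$, where $I$ has between $k/4$ and $k$ members. Let $F\subset I\times I$ be the set of ordered pairs in conflict.

For every variable $u\in\bigcup_{i\in I}W_i$, choose $i(u)\in I$ with $u\in W_{i(u)}$ and set $z_u=\sigma_{i(u)}(u)$. Give the remaining variables arbitrary values. At least a fraction $1/3-1/6=1/6$ of the equations are both covered by $I$ and violated by $z$.

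Take such an equation $E$, and choose $j\in I$ with $E\in T_j$. If $\sigma_j$ violates $E$, then $(i(u),j)\in F$ for every variable $u$ of $E$. Otherwise $\sigma_j$ differs from $z$ at some variable $u$ of $E$, and again $(i(u),j)\in F$. In both cases $E$ is counted in property 3 for a pair in $F$.

It follows that $F$ has at least $1/(24p^2)=k^2/6144$ elements. At most $k$ of them are diagonal, and $k\ge12288$. Thus
$$\text{at least }k^2/12288\text{ ordered pairs of distinct indices in }I\text{ conflict.}\tag{4}$$

Next let $y'$ be a probability vector on $V$ that gives each index $i$ total mass at most $1/k$. Draw $k$ independent elements from $y'$. The $l$-th draw repeats an earlier index with probability at most $(l-1)/k$, so the expected number of repetitions is at most $k/2$. By Markov's inequality, at least $k/4$ distinct indices occur with probability at least $1/3$. The expected number of conflicting ordered pairs of different draws is $k(k-1)\,y'^\top Cy'$. Hence (4) yields
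$$y'^\top Cy'\ge\frac1{3\cdot12288}>c_0 .$$

Finally let $y$ be arbitrary with $\tau_k(x)>0$, and let $\theta$ be the $k$-th largest coordinate of $x$. Scale down the entries belonging to each index $i$ until their total is $\min\{x_i,\theta\}$. The resulting vector has mass $\mu=k\theta+\tau_k(x)$. Since $\theta/\mu\le1/k$, it equals $\mu y'$ for some $y'$ as above. As $C$ is nonnegative,
$$y^\top Cy\ge\mu^2\,y'^\top Cy'\ge c_0\,\tau_k(x)^2.\qquad\square$$

### 3.3 Core size determines the exponent

**Theorem 6. (Large cores force large formulations).** *Let $\mathfrak U$ be any model, let $0<\varepsilon<1$, and let $k$ be an integer with $k_0\le k<\kappa(\varepsilon)$. Then $\mathfrak U$ has members of arbitrarily large order $n$ all of whose $(c_0\varepsilon/16)$-formulations have size at least $n^{\delta k/(5K_0)}$.*

*Proof.* There is an instance $(Q,\mathcal U)$, of some order $N$, in which no $\varepsilon$-optimal point satisfies $\tau_k(x)\le\sqrt\varepsilon$. In particular $N>k$. Let $\varphi$ be its objective, $v$ its value and $x^*$ a maximizer. Every $x\in\Delta^N$ has $\varphi(x)<v-\varepsilon$ or $\tau_k(x)^2>\varepsilon$, so
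$$\varphi(x)-c_0\,\tau_k(x)^2\le v-c_0\varepsilon\qquad\text{for all }x\in\Delta^N.\tag{5}$$
Fix $m\ge1/\delta$, sets $S_i$ and a matrix $C$ as in Lemma 5. These data stay fixed while a parameter $\ell$ tends to infinity.

**The uncertainty set.** The new coordinates are the pairs $(i,b)$ with $i\in[1:N]$ and $b:S_i\to[1:\ell]$. Their number $n$ satisfies
$$\ell\le n\le N\ell^{K_0m/k}.\tag{6}$$
Let $P$ be the duplication matrix that sends $(i,b)$ to $i$. Then $\mathcal U_\ell:=\frac12P^\top\mathcal UP$ belongs to $\mathfrak U$.

**The nominal data.** For $w:[1:\ell]\to\{0,1\}$, let the entry of $C_w$ at $((i,b),(j,b'))$ be the entry of $C$ at $((i,w\circ b),(j,w\circ b'))$. Put
$$Q_w:=\tfrac12(P^\top QP-C_w).$$
Then $|Q_w|\le1$, and the objective of $(Q_w,\mathcal U_\ell)$ at $y\in\Delta^n$ is $\frac12(\varphi(Py)-y^\top C_wy)$.

Push $y$ forward to $V$ by the map $(i,b)\mapsto(i,w\circ b)$. This preserves the mass of every index $i$, so Lemma 5(a) gives $y^\top C_wy\ge c_0\tau_k(Py)^2$. By (5),
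$$v(Q_w,\mathcal U_\ell)\le\bar v:=\tfrac12(v-c_0\varepsilon)\qquad\text{for all }w .$$

**The test points.** For strictly increasing $a:[1:m]\to[1:\ell]$, let $y_a$ place mass $x_i^*$ on $(i,a|_{S_i})$ for every $i$. Then $Py_a=x^*$. The objective of $(Q_w,\mathcal U_\ell)$ at $y_a$ is
$$\tfrac12\big(v-g(w\circ a)\big),\qquad\text{where }g:=\sum_{i,j}x_i^*x_j^*g_{ij}.$$

**The rank bound.** Suppose $\mathcal U_\ell$ has an $\eta$-formulation of size $r$, where $\eta=c_0\varepsilon/16$. The matrix in Lemma 4 has entries
$$\bar v+3\eta-\tfrac12\big(v-g(w\circ a)\big)=f(w\circ a),\qquad f:=\tfrac12g-5\eta .$$
The function $f$ does not depend on $\ell$. It is nonnegative, since every $z\in\{0,1\}^m$ has the form $w\circ a$. On the other hand, Lemma 5(b) gives $\widetilde{\mathbb E}f\le-5\eta<0$. So $f$ is not a sum of squares of functions of degree at most $\lfloor\delta m\rfloor$.

Since $\lfloor\delta m\rfloor>\delta m/2$, Lemma 4, Theorem B and (6) give, for large $\ell$,
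$$r+2n^2+2\ \ge\ C_f(\ell/\log\ell)^{\lfloor\delta m\rfloor/2}\ \ge\ \ell^{\delta m/4}\ \ge\ (n/N)^{\delta k/(4K_0)}.$$
Here $N$ is fixed and $\delta k/(5K_0)\ge2$. Hence $r\ge n^{\delta k/(5K_0)}$ for all large $\ell$. □

**Corollary 1. (Core size determines the exponent).** *There is an absolute constant $c>0$ such that every model satisfies*
$$\alpha(c\varepsilon)\ge c\,\kappa(\varepsilon)\qquad\text{and}\qquad\alpha(18\sqrt\varepsilon)\le\kappa(\varepsilon)\qquad(0<\varepsilon<1).$$
*If the convex hulls of its members of order $n$ have descriptions of size $O(n^b)$, where $b\ge1$, then also $\alpha(9\varepsilon)\le\kappa(\varepsilon)+b$.*

*Proof.* The upper bounds are Theorem 2. Put $c=\min\{c_0/16,\ \delta/(10K_0),\ 1/k_0\}$. If $\kappa(\varepsilon)\le k_0$, the lower bound holds because $\alpha\ge1$. Otherwise apply Theorem 6, with $k=\kappa(\varepsilon)-1\ge\kappa(\varepsilon)/2$ if the core size is finite and with arbitrarily large $k$ if it is not. □

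This proves (1).

## 4 When StQP remains StQP

### 4.1 A dichotomy

A *nominal reformulation* of $\mathcal U\subset\mathcal S^n$ with order $n'$, bound $B$ and error $\varepsilon$ is an affine map $\Phi:\mathcal S^n\to\mathcal S^{n'}$ such that, whenever $|Q|\le1$,
$$|\Phi(Q)|\le B\qquad\text{and}\qquad\Big|\max_{y\in\Delta^{n'}}y^\top\Phi(Q)y-v(Q,\mathcal U)\Big|\le\varepsilon .$$
The reductions of [10] have $\Phi(Q)=Q+L$, with order $n$ and error zero. In our normalization they have bound $4$, because $|x^\top Lx|\le1$ on $\Delta^n$ implies $|L|\le3$.

**Theorem 7. (StQP remains StQP exactly when cores are bounded).** *For every model the following are equivalent. The constants and polynomials may depend on $\varepsilon$, but not on the member of the model.*

- *(i) $\kappa(\varepsilon)<\infty$ for all $\varepsilon\in(0,1)$.*
- *(ii) For every $\varepsilon>0$ there is $K$ such that every instance has an $\varepsilon$-optimal point in $\Delta^n_K$.*
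- *(iii) For every $\varepsilon>0$, the members have nominal reformulations with polynomial order, constant bound and error $\varepsilon$.*
- *(iv) For every $\varepsilon>0$, the members have linear $\varepsilon$-formulations of polynomial size.*
- *(v) For every $\varepsilon>0$, the members have semidefinite $\varepsilon$-formulations of polynomial size.*

*Proof.* The proof of Theorem 2(a), together with Lemma 1, shows that (i) implies (ii).

Given (ii), index new coordinates by the points of $\Delta^n_K$ and put $\Phi(Q)_{xx'}=\frac12(\varphi(x)+\varphi(x'))$. This is affine in $Q$ and has bound $2$. The resulting StQP has value $\max_{\Delta^n_K}\varphi$, so (iii) holds.

Given a nominal reformulation, (3) shows that restricting $y$ to $\Delta^{n'}_K$ loses at most $2B/K$. For each such $y$, write $y^\top\Phi(Q)y=\langle Q,X_y\rangle+t_y$. The convex hull of the points $(X_y,t_y)$ gives
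$$\text{a linear }(\varepsilon+2B/K)\text{-formulation of size at most }(n')^K.\tag{7}$$
So (iii) implies (iv), which trivially implies (v). Finally, (v) implies (i) by Corollary 1. □

Thus, if grid search fails to converge uniformly over a model, there is an accuracy that no semidefinite formulations of polynomial size can reach.

### 4.2 Affine perturbations: cubes are the only obstruction

The next two lemmas bound the core size from above and from below. The first is the classical sampling argument; cf. [2, 3, 21]. With independent uniform signs $\zeta_l$, define
$$\rho_k(\mathcal U):=\max_{(i_1,j_1),\dots,(i_k,j_k)}\ \mathbb E\max_{U\in\mathcal U}\frac1k\sum_{l=1}^k\zeta_l\,u_{i_lj_l}.$$

**Lemma 8.** *Every instance has a $(2\rho_k(\mathcal U)+2/k)$-optimal point with at most $2k$ nonzero coordinates.*

*Proof.* Draw $a_1,\dots,a_{2k}$ independently from a maximizer $x$, and let $\hat x$ be their empirical distribution. For a matrix $M$, let $\overline M$ be the average of $M_{a_la_{l'}}$ over $l\ne l'$. For $M=Q+U$ we have $|\hat x^\top M\hat x-\overline M|\le2/k$. Also $\mathbb E\overline Q=x^\top Qx$.

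Following Hoeffding [21], write $\overline U$ as an average, over all pairings of the $2k$ draws, of means of $k$ independent terms. Convexity and symmetrization give
$$\mathbb E\max_{U\in\mathcal U}(x^\top Ux-\overline U)\le\mathbb E\max_{U\in\mathcal U}\Big(x^\top Ux-\frac1k\sum_{l=1}^ku_{a_{2l-1}a_{2l}}\Big)\le2\rho_k(\mathcal U).$$
Hence $\mathbb E\varphi(\hat x)\ge\varphi(x)-2\rho_k(\mathcal U)-2/k$. □

**Lemma 9.** *Let $A\subset[-1,1]^{2k}$ be compact with $\operatorname{conv}A\supset[-\gamma,\gamma]^{2k}$. Suppose a model contains all linear images of $A$ in $\mathcal S^{2k}$ that have entries in $[-1,1]$. Then $\kappa(\varepsilon)>k$ whenever $\varepsilon\le1/16$ and $\varepsilon<\gamma/4$.*

*Proof.* Let $\bar x=e/(2k)$. Map $u\in A$ to the matrix with entries $(u_i+u_j)/4-u^\top\bar x/2$, and take $Q=0$. Then
$$\varphi(x)=\tfrac12\min_{u\in A}u^\top(x-\bar x)\le-\tfrac\gamma2\|x-\bar x\|_1,$$
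so the optimal value is $\varphi(\bar x)=0$. If $\tau_k(x)\le\sqrt\varepsilon\le1/4$, then $x$ has mass at least $3/4$ on half of the coordinates. Hence $\|x-\bar x\|_1\ge1/2$ and $\varphi(x)\le-\gamma/4<-\varepsilon$. □

Let $\mathcal Z$ be any nonempty family of nonempty compact convex *perturbation sets* in Euclidean spaces. Let $\mathfrak U(\mathcal Z)$ be the model of all their affine images with entries in $[-1,1]$. For $\gamma>0$, let $D(\gamma)$ be the supremum of all $N\ge0$ for which some $Z\in\mathcal Z$ has an affine image $A$ with
$$[-\gamma,\gamma]^N\subset A\subset[-1,1]^N .$$

**Theorem 10. (Cubes are the only obstruction).** *The model $\mathfrak U(\mathcal Z)$ satisfies the conditions of Theorem 7 if and only if $D(\gamma)<\infty$ for all $\gamma>0$.*

*Proof.* If $D(\gamma)=\infty$, then dropping coordinates shows that Lemma 9 applies for every $k$. So $\kappa(\varepsilon)=\infty$ for small $\varepsilon$.

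For the converse, recall that $A\subset[-1,1]^k$ *$t$-shatters* $J\subset[1:k]$ if there is $h\in\mathbb R^J$ with the following property: for each $J'\subset J$, some $u\in A$ has $u_j\ge h_j+t$ on $J'$ and $u_j\le h_j$ on $J\setminus J'$. We use a theorem of Mendelson and Vershynin [24, Theorem 1], with absolute constants $c_1,K_1>0$. If $0<t<1$ and $A$ does not $c_1t$-shatter any set with more than $D$ elements, then $A$ has a $t$-net of at most $(2/t)^{K_1D}$ of its points in the norm $k^{-1/2}\|\cdot\|_2$.

Fix $\mathcal U\in\mathfrak U(\mathcal Z)$ and $k$ matrix positions. The vectors of entries at these positions form a compact convex set $A$, which is an affine image of some $Z\in\mathcal Z$.

If $A$ $t$-shatters $J$, then its projection to $\mathbb R^J$ contains $h+[0,t]^J$, because its support function dominates that of this cube. Translating the center of the cube to the origin and halving gives a set between $[-t/4,t/4]^J$ and $[-1,1]^J$. So $J$ has at most $D(t/4)$ elements.

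The net bound and the subgaussian maximal inequality now give
$$\rho_k(\mathcal U)\le t+\sqrt{2K_1D(c_1t/4)\ln(2/t)/k}\qquad(0<t<1).$$
Thus $\rho_k\to0$ uniformly over the model, and Lemma 8 shows that all core sizes are finite. □

Entrywise boxes are among the harmless sets of [10]. By Theorem 10, the affine images of boxes behave in the opposite way.

## 5 Exponents of common uncertainty models

The budgeted sets of Bertsimas and Sim [6] have the form
$$\mathcal U_0=\Big\{(d_{ij}z_{ij})_{i,j}:\ z_{ij}=z_{ji}\in[-1,1],\ \sum_{i\le j}|z_{ij}|\le\Gamma\Big\},$$
with deviations $d_{ij}=d_{ji}\in[0,1]$ and an integer $\Gamma\ge1$. The model with *a budget of $\Gamma$ deviating blocks* consists of all sets $P^\top\mathcal U_0P$. In it, the vertices form groups and the budget is spent on similarities between groups.

**Theorem 11. (Optimal exponents).** *For $\varepsilon$ below an absolute constant, the exponents in Table 1 hold, and the upper bounds are attained by linear formulations.*

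*Proof.* By Lemma 1 and Corollary 1, two things suffice for each model. We must find $\varepsilon$-optimal points whose support has the stated order, and we must prove a lower bound of the same order on $\kappa(\varepsilon)$ for $\varepsilon\le1/64$.

**Every model has $\kappa(\varepsilon)\ge1/(8\varepsilon)$.** Given $k$, duplicate and shrink any member until $n\ge16k$ and all $|U|\le1/(32k)$. Take $Q=-I$. A point with $\tau_k(x)\le1/2$ has $\|x\|_2^2\ge1/(4k)$. It is therefore worse than $e/n$ by at least
$$\frac1{4k}-\frac1{16k}-\frac2{32k}=\frac1{8k}.$$

**Quadratic worst case.** Here $\varphi(x)=x^\top(Q+L)x$ with $|Q+L|\le4$. By (3), support $\lceil8/\varepsilon\rceil$ suffices.

**Affine dimension at most $d$.** The set $Q+\mathcal U$ spans a space of dimension $r\le d+1$. Choose a basis $M_1,\dots,M_r$ in this set with maximal absolute determinant. By Cramer's rule, every element of $Q+\mathcal U$ has coefficients in $[-1,1]$ in this basis.

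A maximizer $x$ lies in the polytope
$$\{\xi\in\Delta^n:\ x^\top M_j\xi=x^\top M_jx\ \text{ for all }j\},$$
whose vertices have at most $r+1$ nonzero coordinates. Let $\xi_1,\dots,\xi_k$ be independent random vertices with mean $x$, and let $\hat x$ be their average. The linear terms vanish, so
$$\hat x^\top M_j\hat x-x^\top M_jx=k^{-2}\sum_{l,l'}(\xi_l-x)^\top M_j(\xi_{l'}-x).$$
Each summand has absolute value at most $8$, and those with $l<l'$ are centered and uncorrelated. The expected absolute value of the right side is thus at most $8/k+8\sqrt2/k\le20/k$.

It follows that $\mathbb E\varphi(\hat x)\ge\varphi(x)-20r/k$. Hence support $(d+2)\lceil20(d+1)/\varepsilon\rceil$ suffices.

**Budget, upper bound.** Represent the coordinates of a maximizer $x$ by consecutive subintervals of $[0,1]$ of lengths $x_i$, keeping each group together. Draw one independent uniform point from each of $k$ equal cells of $[0,1]$, and let $\hat x$ be the empirical distribution of the coordinates hit.

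Then $\mathbb E\hat x=x$, and the mass of every group changes by at most $2/k$. Each product of two group masses changes by at most $4/k$, so $\psi_{\mathcal U}$ changes by at most $8\Gamma/k$. By (3), the total expected loss is at most $10\Gamma/k$.

**Budget, lower bound.** Let $Q$ and $(d_{ij})$ both be the adjacency matrix of a star with center $0$ and $N\ge\Gamma/\varepsilon$ leaves. If $T$ is the mass of the $\Gamma$ heaviest leaves, then
$$\varphi(x)=2x_0(1-x_0-T)\le\min\big\{\tfrac12(1-T)^2,\ \tfrac12-2(x_0-\tfrac12)^2\big\}.$$
Taking $x_0=1/2$ and equal leaves gives $v\ge1/2-\varepsilon$. Every $\varepsilon$-optimal point therefore has $T\le4\varepsilon$ and $x_0\le1/2+\sqrt\varepsilon$.

Any $k$ of its coordinates carry mass at most $1/2+\sqrt\varepsilon+4\varepsilon\lceil k/\Gamma\rceil$. For this to reach $1-\sqrt\varepsilon$, we need $\lceil k/\Gamma\rceil\ge1/(16\varepsilon)$. Hence $\kappa(\varepsilon)\ge\Gamma/(32\varepsilon)$.

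**Images of $\ell_q$-balls, including ellipsoids.** Let $1<q<\infty$, $p=q/(q-1)$ and $\bar q=\max\{2,q\}$. Each entry of $U$ is an affine function on the ball whose linear part has $\ell_p$-norm at most one. Since $\ell_p$ has Rademacher type $\min\{p,2\}$ [22], we get $\rho_k=O_q(k^{-1/\bar q})$. Lemma 8 gives support $O_q(\varepsilon^{-\bar q})$.

For the lower bound put $N=2k$. If $q\ge2$, the unit ball of $\ell_q^N$ satisfies the hypothesis of Lemma 9 with $\gamma=N^{-1/q}$. If $q<2$, map the unit ball of $L_q(\{\pm1\}^N)$, with uniform probability measure, into $[-1,1]^N$ by $z\mapsto(\mathbb E[z(\zeta)\zeta_i])_i$. The support function of the image at $a$ is
$$\Big\|\sum_ia_i\zeta_i\Big\|_{L_p}\ge\|a\|_2\ge N^{-1/2}\|a\|_1,$$
so we may take $\gamma=N^{-1/2}$. In both cases $\kappa(\varepsilon)\ge\frac12(4\varepsilon)^{-\bar q}$.

For $q\in\{1,\infty\}$, every cube $[-1,1]^N$ is a linear image of an $\ell_q$-ball. Lemma 9 gives $\kappa(\varepsilon)=\infty$.

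**At most $s$ scenarios.** We have $\rho_k\le\sqrt{2\ln s/k}$, so support $O(\varepsilon^{-2}\log s)$ suffices.

For the lower bound, let $B$ be the largest power of two not exceeding $1/(64\varepsilon^2)$, and let $L=\lfloor\frac19\log_2s\rfloor$. Apply a nontrivial additive character to the values of a random polynomial of degree at most three over $\mathbb F_B$. This gives a four-wise independent uniform sign vector $\xi\in\{\pm1\}^B$ with at most $B^4$ possible values. The second and fourth moments of $a^\top\xi$, with Hölder's inequality, give
$$\mathbb E|a^\top\xi|\ge\|a\|_2/\sqrt3\ge\|a\|_1/\sqrt{3B}.$$

Let $A\subset\{\pm1\}^{LB}$ consist of all vectors $(\pm\xi,\dots,\pm\xi)$, with $L$ freely chosen signs and $\xi$ a possible value. Since $s\ge\varepsilon^{-9}$, it has at most $2^LB^4\le s$ elements. Its support function at $a=(a_1,\dots,a_L)$ is
$$\max_\xi\sum_{l=1}^L|a_l^\top\xi|\ge\|a\|_1/\sqrt{3B}.$$
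Lemma 9 applies with $\gamma=1/\sqrt{3B}>4\varepsilon$. It gives $\kappa(\varepsilon)>LB/2=\Omega(\varepsilon^{-2}\log s)$. □

The first row of Table 1 shows that the grid of Bomze and de Klerk is optimal among all semidefinite formulations of the nominal StQP, up to a constant factor in the exponent. The fourth row shows that Theorem 5 of [10] does not extend to general ellipsoids with bounded data, even if polynomially many extra variables are allowed.

**Corollary 2. (General ellipsoids have no compact exact reduction).** *There are no constants $b,B$ such that every ellipsoid in $\mathcal S^n$ with entries in $[-1,1]$, possibly flat, has a nominal reformulation with order $O(n^b)$, bound $B$ and error zero.*

*Proof.* By (7), such reformulations would give $\alpha(\varepsilon)=O(1/\varepsilon)$, contradicting Theorem 11. □

## 6 Conclusions

Uncertainty can force every near-optimal community to be large, and this is what makes approximate formulations of the RStQP large. For models whose members have descriptions of polynomial size, the core size determines the optimal exponent as in (1). For arbitrary models, its finiteness decides whether polynomial size is attainable at every accuracy. For affine images of convex perturbation sets, this is in turn decided by whether those sets map onto large cubes with bounded distortion.

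Our lower bounds concern formulations whose constraints do not involve the nominal data, for fixed accuracy and growing order. They are not lower bounds on the running time of arbitrary algorithms. They also use duplication of coordinates. In particular, the upper bound $O(\Gamma/\varepsilon)$ covers ordinary entrywise budgets, while the matching lower bound is proved only when blocks are allowed. It remains open whether it holds for entrywise budgets, and whether the quasi-polynomial size in Theorem 3 is optimal.

## References

[1] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.

[3] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM Journal on Computing*, 47(3), 2018.

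[4] A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.

[5] M. Bernasconi, M. Castiglioni, A. Celli, and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[6] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.

[7] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24(2):163–185, 2002.

[8] I. M. Bomze and D. de Vicente. Uncertain standard quadratic optimization under distributional assumptions: a chance-constrained epigraphic approach. arXiv:2411.14884, 2024.

[9] I. M. Bomze, D. de Vicente, A. Lisser, and H. Zhang. Decision-dependent distributionally robust standard quadratic optimization with Wasserstein ambiguity. arXiv:2603.05620, 2026.

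[10] I. M. Bomze, M. Kahr, and M. Leitner. Trust your data or not – StQP remains StQP: Community detection via robust standard quadratic optimization. *Mathematics of Operations Research*, 46(1), 2021. Numbering refers to the preprint of September 2019.

[11] F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *Communications in Mathematical Physics*, 353, 2017.

[12] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40(3), 2015.

[13] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *Proc. FOCS*, 2017.

[14] E. de Klerk, M. Laurent, and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. arXiv:1311.0173, 2013.

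[15] A. Deligkas, J. Fearnley, T. Melissourgos, and P. G. Spirakis. Approximating the existential theory of the reals. arXiv:1810.01393, 2018.

[16] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *Proc. ITCS*, 2018.

[17] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[18] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.

[19] A. W. Harrow, A. Natarajan, and X. Wu. Tight SoS-degree bounds for approximate Nash equilibria. In *Proc. CCC*, 2016.

[20] A. W. Harrow, A. Natarajan, and X. Wu. Limitations of semidefinite programs for separable states and entangled games. *Communications in Mathematical Physics*, 366, 2019.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

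[22] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[23] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015. arXiv:1411.6317.

[24] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

[25] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proc. FOCS*, 2008.
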